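# Optimal Coresets for Monotonic Kernels in Fixed Dimension: Logistic Regression, Sigmoid and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be a set of $n$ points in the unit ball of $\mathbb R^d$. An $\varepsilon$-coreset is a weighted subset of $P$ that preserves the regularized loss $\sum_{p\in P}(f(p\cdot x)+\|x\|^2/k)$ up to a factor $1\pm\varepsilon$ for every $x\in\mathbb R^d$. For the sigmoid and logistic functions, the best known size is $\tilde O(k/\varepsilon^2)$. We determine the optimal size, up to a constant factor, in every fixed dimension $d\ge3$. We give: (i) a lower bound, valid for all weighted subsets, of order
$$\min\left\{(k/\varepsilon)^{\frac{2(d-1)}{d+4}},\ k^{\frac{d-2}{d+2}}\varepsilon^{-\beta}\right\},$$
where $\beta=\frac{2(d^2-d+2)}{d(d+2)}$ for the sigmoid and $\beta=\frac{2d^2}{(d+2)^2}$ for logistic regression; (ii) a matching upper bound for every input, with no logarithmic factors; and (iii) a generic algorithm that computes such a coreset, for a family of monotonic kernels, in expected time $O(n)+(k/\varepsilon)^{O(d)}$.

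## 1 Introduction

Training a linear classifier requires repeated evaluation of a sum with one term per data point. When the data is too large to store or communicate, it is natural to replace this sum by a much shorter one. We ask how short it can be when there are many records but few features.

### 1.1 Coresets

A coreset keeps some of the terms and reweights them, so that the sum is nearly unchanged for *all* models $x$. For the sigmoid $f(z)=1/(1+e^{-z})$ and the logistic loss $f(z)=\log(1+e^z)$, there are inputs from which no term can be dropped. Tolochinsky, Jubran and Feldman [20] showed that the regularizer $\|x\|^2/k$ removes this obstacle. For constant failure probability, their main theorems give coresets of size $O(d^2t\log t/\varepsilon^2)$. Here $t=(1+k)\log n$ for the sigmoid, and $t$ has additional factors of $R$ for logistic regression with queries restricted to $\|x\|\le R$.

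**The limits of sampling.** Later work reduced the size to $\tilde O(k/\varepsilon^2)$, which is nearly optimal for dimension-free sampling [2]. Since $k$ is commonly a power of $n$, its exponent matters as much as that of $1/\varepsilon$. We show that both exponents can be lowered in every fixed dimension, and we find their exact values for $d\ge 3$.

### 1.2 Our contribution

We consider kernels of order $\alpha\in\{0,1\}$; see Definition 2. The sigmoid has order $0$ and the logistic loss has order $1$. For $d\ge3$, $k\ge1$ and $\varepsilon\in(0,1)$, put
$$m^*=\min\left\{(k/\varepsilon)^{\frac{2(d-1)}{d+4}},\ k^{\frac{d-2}{d+2}}\varepsilon^{-\beta}\right\},\qquad \beta=\frac{2\,(d^2-d+2+\alpha(d-2))}{(d+2)(d+2\alpha)}.\tag{1}$$
Note that $1/2<\beta<2$.

**(i)** For every $k\ge1$ and every $\varepsilon$ below a constant, some input requires $\Omega(m^*)$ points; see Theorem 5.

**(ii)** Every input has a coreset of $O(m^*)$ points, valid for all $x\in\mathbb R^d$; see Theorem 10. For example, the optimal size for logistic regression in $\mathbb R^3$ is
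$$\Theta\left(\min\{(k/\varepsilon)^{4/7},\ k^{1/5}\varepsilon^{-18/25}\}\right).$$

**(iii)** The coreset can be computed by one pass over the data, followed by work that is independent of $n$; see Algorithm 1.

Our constants depend on $d$ and $f$, so the sampling bounds remain preferable in high dimension.

### 1.3 Related Work

Munteanu et al. [14] studied unregularized logistic regression under an assumption on the data. For the regularized problem, Curtin et al. [8] proved that $O(dk\log k/\varepsilon^2)$ uniform samples suffice. Alishahi and Phillips [3] obtained this bound for the sigmoid, as well as a dimension-free bound of $O(k^3/\varepsilon^2)$. Alishahi, Munteanu, Omlor and Phillips [2] improved the latter to $\tilde O(k/\varepsilon^2)$, with nearly matching lower bounds on the number of samples.

For arbitrary weighted subsets, Curtin et al. [8] proved a lower bound of $k^{1/5-o(1)}$ for logistic regression in $\mathbb R^3$. Mai, Musco and Rao [12] raised it to nearly $k$ when the dimension may grow. Our upper bound shows that $1/5$ is the true exponent in $\mathbb R^3$.

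Discrepancy is known to beat sampling in related problems. Karnin and Liberty [9] used it for additive error with bounded queries. Matoušek [13] and Siegel [19] used partial colorings to approximate zonoids, and Siegel also treated ReLU$^k$ networks. Li, Lin and Woodruff [11] treated $\ell_p$ subspace sketches and SVM queries in fixed dimension. These results do not give relative error for our losses, whose values can be far below their maximum.

We use several existing ideas. Repeatedly coloring the light points and chaining Taylor polynomials follow [13, 19]. Deriving small-ball estimates by chaining is due to Talagrand; see [10]. Lemma 7 is a variant of the known bounds on covers by Macbeath regions [1, 5], and its proof is a barrier version of the primal–polar volume argument of [5]. Our lower bound combines points in convex position, as in [8, 20], with the Fourier method of discrepancy theory [6]. The main new ingredient is the multiscale decomposition of Lemma 8.

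### 1.4 Paper Organization

Section 2 gives the definitions and Section 3 the lower bound. Section 4 presents the construction, and Section 5 applies it to the two main examples. Proofs are in Appendices A–C. Appendix D states the known results that we use.

## 2 Preliminaries

Throughout, $d\ge3$ and $D=d-1$. The symbols $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ hide positive constants that depend only on $d$ and $f$, and on $s$ in Lemmas 6 and 8. We write $\mathbb B$ for the closed Euclidean unit ball and $[L]=\{1,\dots,L\}$.

**Definition 1 ($\varepsilon$-coreset).** Let $c_k(p,x)=f(p\cdot x)+\|x\|^2/k$. A set $Q\subseteq P$ with weights $u:Q\to[0,\infty)$ is an *$\varepsilon$-coreset* of $P$ if, for every $x\in\mathbb R^d$,
$$\Big|\sum_{p\in P}c_k(p,x)-\sum_{p\in Q}u(p)c_k(p,x)\Big|\le\varepsilon\sum_{p\in P}c_k(p,x).$$

**Definition 2 (regular kernel).** A non-decreasing $C^\infty$ function $f:\mathbb R\to(0,\infty)$ is a *regular kernel of order* $\alpha\in\{0,1\}$ if:

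1. $f(z)\asymp e^z$ for $z\le0$, and $f(z)\asymp(1+z)^\alpha$ for $z\ge0$;
2. for every integer $j>\alpha$ there is $C_j$ with $|f^{(j)}(z)|\le C_je^{-|z|}$ for all $z$.

It follows that $f^{(\alpha)}$ tends to $0$ at $-\infty$ and to a positive limit at $+\infty$, and that $|f'(z)|\lesssim\min\{1,e^z\}$. From now on, $f$ is a regular kernel of order $\alpha$.

The next quantity controls the error of one reweighting step.

**Definition 3 (small-ball radius).** For a bounded set $V\subseteq\mathbb R^n$, let $\|\chi\|_V=\sup_{v\in V}|\chi\cdot v|$. Let $g$ be a standard Gaussian vector. For a *budget* $M>0$, let $\Delta_M(V)$ be the least $\Delta\ge0$ with $\Pr(\|g\|_V\le\Delta)\ge e^{-M}$.

**Lemma 4.**

1. Let $\sum_jM_j\le M$, where the sum is finite or countable. If $\|\cdot\|_V\le\sum_j\|\cdot\|_{V_j}$, then $\Delta_M(V)\le\sum_j\Delta_{M_j}(V_j)$. Also, $\Delta_M(\bigcup_jV_j)\le\sup_j\Delta_{M_j}(V_j)$.
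2. Multiplying each coordinate by a fixed number in $[-1,1]$ does not increase $\Delta_M(V)$.
3. If $V\subseteq\mathbb R^n$ and $n\le t\le M$, then $\Delta_M(V)\le e^{1-M/t}\Delta_t(V)$.

## 3 Lower Bounds

**The hard input.** We place $J^{D-1}$ clusters along a paraboloid. Each cluster is a flattened copy of the grid $[L]^D$. A query of norm $O(LJ^2)$ can distinguish neighboring points of one cluster while assigning negligible loss to the other clusters. Deleting half of a cluster then causes an error of order $L^{(D-1)/2}$, however the rest is reweighted. The regularizer limits how large $L$ and $J$ can be.

**Theorem 5.** There is $\varepsilon_0>0$, depending only on $d$ and $f$, with the following property. For every $k\ge1$ and $\varepsilon\in(0,\varepsilon_0]$, there is a finite set in the unit ball of $\mathbb R^d$ whose $\varepsilon$-coresets all have $\Omega(m^*)$ points. This remains true if negative weights are allowed.

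The first term of (1) comes from a single cluster, and the second from many clusters.

## 4 Coresets for Regular Monotonic Kernels

### 4.1 Local families of queries

We begin with queries in a single ellipsoid, normalized to be a ball, near which no inner product is very large. The parameter $\kappa$ below represents the length of the query. It does not enter the exponent, which is why the effective dimension will be $D$ rather than $d$.

**Lemma 6.** Let $q\in\{D,d\}$, $L\ge1$, and let $s\ge\alpha$ be an integer. Let $a_1,\dots,a_n$ be affine functions on $\mathbb R^q$ that are at most $2L$ on $11\mathbb B$. Put $b_i=\max_{\mathbb B}a_i$, and let $t\ge\sum_i\min\{1,e^{1.6b_i}\}$. Then the set
$$V=\{(f(\kappa a_i(\xi)))_{i\le n}:\ \xi\in\mathbb B,\ 1\le\kappa\le5/4\}$$
satisfies, for every $M>0$,
$$\Delta_M(V)\lesssim t^{1/2}L^sM^{-(s+1/2)/q}.$$
If $n\le t$, the bound also holds with an additional factor $t/M$.

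### 4.2 From local families to all queries

Few ellipsoids suffice to cover a convex set if they may extend slightly beyond it. Dilations of an ellipsoid are always about its center.

**Lemma 7.** Let $W\subset\mathbb R^D$ be compact and convex, of diameter $O(r)$. Let $L$ range over the powers of two from $1$ to $L_{\max}=O(r)$. One can assign to each $\xi\in W$ and each $L$ an ellipsoid $E_L(\xi)\ni\xi$ such that:

1. $11\sqrt D\,E_L(\xi)\subseteq W+L\mathbb B$;
2. for each $L<L_{\max}$, the pair $(E_L(\xi),E_{2L}(\xi))$ takes $O((r/L)^{(D-1)/2})$ values.

**Intuition behind the decomposition.** Take $W$ to be the convex hull of the queries of loss at most $T$. On an ellipsoid of scale $L$, only $O(T/L^\alpha)$ input points violate the hypothesis of Lemma 6. At the largest scale, none do. For each query, we handle a point at the scales where its status changes. At such a scale the point satisfies the hypothesis on one ellipsoid and belongs to the small exceptional set of the other, so both facts can be used together.

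**Lemma 8.** Let $p_1,\dots,p_n\in\mathbb B\subset\mathbb R^d$, $r\ge1$ and $T>0$. Let
$$V=\Big\{(f(p_i\cdot x))_{i\le n}:\ r\le\|x\|_\infty\le\tfrac54r,\ \sum_if(p_i\cdot x)\le T\Big\}.$$
There are sets $V_L$, indexed by the powers of two $1\le L<\sqrt d\,r$, such that $\|\cdot\|_V\le\sum_L\|\cdot\|_{V_L}$ and the following holds. For $M>0$ and an integer $s\ge\alpha$, put
$$t=T/L^\alpha,\qquad\delta=\big((r/L)^{(D-1)/2}/M\big)^{1/D}.$$
Then
$$\Delta_M(V_L)\lesssim(\min\{n,t\}\,\delta)^{1/2}(L\delta)^s.\tag{2}$$
If $L>1$, then also
$$\Delta_M(V_L)\lesssim(t\delta)^{1/2}(L\delta)^s\cdot t\delta^D.\tag{3}$$

### 4.3 From small-ball estimates to coresets

Define
$$\eta_1(m)=k\,m^{-\frac{D+5}{2D}},\qquad\eta_2(m)=\big(k^{\frac{D-1}{D+3}}/m\big)^{1/\beta},\qquad\eta=\min\{\eta_1,\eta_2\}.$$
Then $\eta(m^*)=\varepsilon$. Both exponents of $1/m$ lie in $(1/2,2)$, so
$$\eta(m)\ge m^{-2}\quad(m\ge1),\qquad\eta(m)\le\varepsilon\sqrt{m^*/m}\quad(m\ge m^*).\tag{4}$$
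For weights $w_i$ that sum to $1$, write $F_w(x)=\sum_iw_if(p_i\cdot x)+\|x\|^2/k$.

**Lemma 9.** Let $p_1,\dots,p_m\in\mathbb B$ have positive weights $w_i$ that sum to $1$, and suppose $\eta(m)\le1$. Let $I=\{i:w_i\le2/m\}$ and
$$V=\{(w_if(p_i\cdot x)/F_w(x))_{i\in I}:x\in\mathbb R^d\}.$$
Then $\Delta_{Cm}(V)\le C\eta(m)$ for a constant $C$.

The proof sums Lemma 8 over all scales. The terms decay geometrically away from the scales of the hard input of Section 3, so no logarithm is lost. A partial coloring then removes a constant fraction of the points at relative error $O(\eta(m))$.

> **Algorithm 1.** Reweight-Coreset$(P,f,k,\varepsilon)$
>
> The constant $c$ is sufficiently small. The constants $C_1$ and then $C_2$ are sufficiently large.
>
> 1. Partition space into cubes of side $c\varepsilon/k$. Keep one point of $P$ from each occupied cube, with weight equal to the fraction of $P$ in that cube.
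> 2. Let $X$ be the set of points of $(c\varepsilon/k)\mathbb Z^d$ of norm at most $k/(c\varepsilon)$.
> 3. While the number $m$ of remaining points exceeds $C_2m^*$:
>    - Let $I=\{i:w_i\le2/m\}$.
>    - Using Theorem 15, find $\chi\in[-1,1]^I$ with at least $|I|/4$ coordinates equal to $-1$, such that $\sum_{i\in I}\chi_iw_i=0$ and $|\sum_{i\in I}\chi_iw_if(p_i\cdot x)|\le C_1\eta(m)F_w(x)$ for all $x\in X$.
>    - Replace $w_i$ by $(1+\chi_i)w_i$ for $i\in I$, and discard the points of weight zero.
> 4. Return the remaining points, with weights $u=nw$.

**Theorem 10.** Let $P$ be a set of $n$ points in the unit ball of $\mathbb R^d$, $k\ge1$ and $\varepsilon\in(0,1)$. Algorithm 1 returns an $\varepsilon$-coreset of $P$ of size $O(m^*)$ and total weight $n$. Its expected running time is $O(n)+(k/\varepsilon)^{O(d)}$, where arithmetic, rounding and evaluation of $f$ have unit cost.

## 5 Example Applications: Sigmoid and Logistic Regression

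Every derivative of the sigmoid $\sigma$ equals $\sigma(1-\sigma)$ times a polynomial in $\sigma$, and $\sigma(z)(1-\sigma(z))\le e^{-|z|}$. Hence $\sigma$ is regular of order $0$. The logistic loss has derivative $\sigma$ and is regular of order $1$. Theorems 5 and 10 give the following, for fixed $d\ge3$, all $k\ge1$ and all $\varepsilon\le\varepsilon_0$.

**Theorem 11 (sigmoid).** For the loss $1/(1+e^{-p\cdot x})+\|x\|^2/k$, the worst-case size of a smallest $\varepsilon$-coreset of a finite set in the unit ball of $\mathbb R^d$ is
$$\Theta\left(\min\left\{(k/\varepsilon)^{\frac{2(d-1)}{d+4}},\ k^{\frac{d-2}{d+2}}\,\varepsilon^{-\frac{2(d^2-d+2)}{d(d+2)}}\right\}\right).$$
The two terms cross at $k=\varepsilon^{-4/d}$.

**Theorem 12 (logistic regression).** For the loss $\log(1+e^{p\cdot x})+\|x\|^2/k$, with no restriction on $x$, the corresponding size is
$$\Theta\left(\min\left\{(k/\varepsilon)^{\frac{2(d-1)}{d+4}},\ k^{\frac{d-2}{d+2}}\,\varepsilon^{-\frac{2d^2}{(d+2)^2}}\right\}\right).$$
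The two terms cross at $k=\varepsilon^{-2/(d+2)}$.

**Other kernels.** Only Definition 2 needs to be checked. For instance, $1-\exp(-e^z)$ is regular of order $0$, so Theorem 11 holds for it too.

## 6 Conclusion

We determined the optimal coreset size for regularized sigmoid and logistic losses, jointly in $k$ and $\varepsilon$, in every fixed dimension $d\ge3$. The exponents in the second term of (1) tend to the sampling exponents $1$ and $2$ as $d$ grows. We have not determined the dependence of the constants on $d$, nor the optimal size for $d\le2$, where our upper bound for $d=3$ applies. A faster construction would also be of interest.

## A Proof of the Lower Bound

We first treat a single cluster.

**Lemma 13.** There are constants $U,C_0,c_0>0$ such that, for every integer $L\ge1$ and every real vector $(\gamma_y)_{y\in[L]^D}$, some $v\in[-1-U,-1]^D$ and $|b|\le C_0L$ satisfy
$$\Big|\sum_y\gamma_yf(v\cdot y-b)\Big|\ge c_0L^{-1/2}\|\gamma\|.$$

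*Proof.* Let $\psi$ be the forward difference of $f$ of order $\alpha+1$ and step $1$. Then $|\psi(z)|\lesssim e^{-|z|}$ and $\int\psi=\int f^{(\alpha+1)}>0$. By continuity, there is $\theta_0>0$ with $|\hat\psi|\gtrsim1$ on $[\theta_0,2\theta_0]$. Put $U=2\pi/\theta_0$ and $R(v,b)=\sum_y\gamma_y\psi(v\cdot y-b)$. Plancherel's identity gives
$$\int_{\mathbb R}R(v,b)^2\,db\gtrsim\int_{\theta_0}^{2\theta_0}\Big|\sum_y\gamma_ye^{i\theta v\cdot y}\Big|^2d\theta.$$
For each such $\theta$, the cube $[-1-U,-1]^D$ contains a cube of side $2\pi/\theta$. On that cube the exponentials are orthogonal as functions of $v$. Integrating over $v$ therefore gives $\iint R^2\gtrsim\|\gamma\|^2$.

Let $C\ge2D(1+U)$. If $|b|\ge CL$, then $|v\cdot y|\le|b|/2$, so $R^2\lesssim L^D\|\gamma\|^2e^{-|b|}$. These $b$ contribute $O(L^De^{-CL})\|\gamma\|^2$. For a large constant $C$, this is at most half of the integral for every $L\ge1$.

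Hence $|R(v,b)|\gtrsim L^{-1/2}\|\gamma\|$ for some $v$ and some $|b|\le CL$. Finally, $R(v,b)$ is a combination, with coefficients of absolute value at most $2$, of at most three sums $\sum_y\gamma_yf(v\cdot y-b')$ with $|b'-b|\le2$. One of them is large enough. ∎

**Proof of Theorem 5.**

*The points.* Let $J,L\ge1$ be integers and let $K$ be a large integer constant. For $j\in[J]^{D-1}$ and $y=(y',y_D)\in[L]^{D-1}\times[L]$, put
$$z=KLj+y',\qquad h=y_D+K^2L\|j\|^2+2Kj\cdot y',\qquad p_{j,y}=c_1\Big(\frac z{LJ},\frac h{LJ^2},1\Big).$$
For a small constant $c_1=c_1(K,d)$, these are $n=J^{D-1}L^D$ distinct points in the unit ball. They form $P$, and the points with a given $j$ form cluster $j$.

*The queries.* For a cluster $i$, and $v=(v',v_D)$ and $b$ in the ranges of Lemma 13, consider the expression
$$v'\cdot(z-KLi)+v_D\,(h-2Ki\cdot z+K^2L\|i\|^2)-b.$$
It is affine in $(z,h)$, so it equals $p_{j,y}\cdot x$ for a query $x$. Reading off its coefficients gives $\|x\|\lesssim LJ^2$. Substitution gives
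$$p_{j,y}\cdot x=v\cdot y-b+KL\,v'\cdot(j-i)+2Kv_D\,(j-i)\cdot y'+v_DK^2L\|j-i\|^2.$$
Since $v_D\le-1$, for large $K$ we have
$$p_{i,y}\cdot x=v\cdot y-b,\qquad p_{j,y}\cdot x\le-KL\|j-i\|^2\quad(j\ne i).\tag{5}$$

*The error of a small subset.* Suppose $(Q,u)$ is an $\varepsilon$-coreset with $|Q|\le n/2$. Put $\gamma_p=1-u(p)$, where $u=0$ outside $Q$. Then $\|\gamma\|^2\ge n/2$. Choose the cluster $i$ on which $\gamma$ has the largest Euclidean norm $S$. Thus $S^2\ge L^D/2$.

Apply Lemma 13 to this cluster, and let $x$ be the corresponding query. By (5), the other clusters contribute to $\sum_p\gamma_pf(p\cdot x)$ at most
$$O(1)\sum_{j\ne i}L^{D/2}S\,e^{-KL\|j-i\|^2}\le\tfrac12c_0L^{-1/2}S$$
in absolute value, provided $K$ is large. Hence
$$\Big|\sum_p\gamma_pf(p\cdot x)\Big|\gtrsim L^{(D-1)/2}.$$

Letting the query tend to infinity in Definition 1 shows that $|\sum_p\gamma_p|\le\varepsilon n$, because $f$ grows at most linearly. Also, $\sum_pf(p\cdot x)\lesssim L^{D+\alpha}$ by (5). The coreset property at $x$ thus gives
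$$\Big|\sum_p\gamma_pf(p\cdot x)\Big|\lesssim\varepsilon\big(L^{D+\alpha}+nL^2J^4/k\big).$$
Put $\bar\varepsilon=\varepsilon/\varepsilon_0\le1$. If $\varepsilon_0$ is a small enough constant, the last two displays contradict each other whenever
$$\bar\varepsilon L^{(D+1)/2+\alpha}\le1\qquad\text{and}\qquad\bar\varepsilon J^{D+3}L^{(D+5)/2}\le k.\tag{6}$$

*The parameters.* Let $\Lambda=\bar\varepsilon^{-2/(D+1+2\alpha)}\ge1$.

- If $k\ge\Lambda^{2-\alpha}$, take $L=\lfloor\Lambda\rfloor$ and $J=\lfloor(k\Lambda^{\alpha-2})^{1/(D+3)}\rfloor$. Then (6) holds and $n\asymp k^{(D-1)/(D+3)}\varepsilon^{-\beta}$.
- Otherwise, take $J=1$ and $L=\lfloor(k/\bar\varepsilon)^{2/(D+5)}\rfloor\le\Lambda$. Then (6) holds and $n\asymp(k/\varepsilon)^{2D/(D+5)}$.

In both cases, every coreset has more than $n/2\gtrsim m^*$ points. ∎

## B Small-Ball Estimates for Local Families

**Proof of Lemma 4.** The events $\|g\|_{V_j}\le\Delta_{M_j}(V_j)$ are symmetric and convex. By Theorem 14(a), they all hold with probability at least $e^{-M}$. This gives (1) of the lemma.

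For part (2), let $A$ be the diagonal matrix of multipliers, and let $g'$ be an independent copy of $g$. Then $g$ has the distribution of $Ag+(\mathrm{Id}-A^2)^{1/2}g'$. Condition on $g'$ and apply Theorem 14(b).

For part (3), a change of variables gives $\Pr(g\in\lambda K)\ge\lambda^n\Pr(g\in K)$ for $0<\lambda\le1$. Take $K=\{\|\cdot\|_V\le\Delta_t(V)\}$ and $\lambda=e^{1-M/t}$. ∎

**Proof of Lemma 6.** For $\xi\in\mathbb B$, the ball $\xi+10\mathbb B$ lies in $11\mathbb B$. Hence
$$\|\nabla a_i\|\le(2L-a_i(\xi))/10\qquad(\xi\in\mathbb B).\tag{7}$$
Put $\sigma=s+1/2$ and $R=t^{1/2}L^s$. We first consider one smooth function $h$ satisfying
$$|h(z)|\le\min\{e^{0.9z},(1+|z|)^\alpha\},\qquad|h^{(s+1)}(z)|\le e^{-0.9|z|}.\tag{8}$$
Let $H(\xi)=(h(a_i(\xi)))_i$. In Steps 1–3 we prove that
$$\Delta_M(H(\mathbb B))\lesssim RM^{-\sigma/q}.\tag{9}$$

*Step 1: nested cells.* For a convex set $C\subseteq\mathbb B$, define
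$$\mu(C)=\frac1t\sum_{i=1}^n\int_{a_i(C)}e^{-1.6|z|}\,dz+\sum_{l=1}^q\operatorname{length}\{\xi_l:\xi\in C\}.$$
The assumption on $t$ gives $\mu(\mathbb B)\lesssim1$.

Each of the $n+q$ terms is the measure, under a fixed density, of the image of $C$ under an affine function. For each nonconstant such function, mark its range on $\mathbb B$ at equal steps of measure $\vartheta$, starting from a generic offset. Take the level hyperplanes at the marks. There are at most $\mu(\mathbb B)/\vartheta+n+q$ hyperplanes. At least $\mu(C)/\vartheta-2(n+q)$ of them have points of $C$ strictly on both sides.

Fix an integer $J$, take $\vartheta$ sufficiently small, apply Theorem 16, and intersect the cells with $\mathbb B$. This gives nested covers $\mathcal C_0=\{\mathbb B\},\mathcal C_1,\dots,\mathcal C_J$ by nonempty compact convex cells, with
$$|\mathcal C_j|\lesssim\rho^{jq},\qquad\mu(C)\lesssim\rho^{-j}\quad(C\in\mathcal C_j).$$
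In particular, $\operatorname{diam}C\lesssim\rho^{-j}$.

*Step 2: polynomial approximation.* For $C\in\mathcal C_j$, fix $\xi_C\in C$. Let the $i$th coordinate of $P_C(\xi)$ be the degree-$s$ Taylor polynomial of $h$ at $a_i(\xi_C)$, evaluated at $a_i(\xi)$.

Put $I_i=a_i(C)$. By (7), $|I_i|\lesssim\rho^{-j}L(1+|z|)$ for every $z\in I_i$. For $\xi\in C$, the Taylor remainder in coordinate $i$ is therefore at most
$$|I_i|^s\int_{I_i}|h^{(s+1)}|\lesssim(L\rho^{-j})^s\int_{I_i}(1+|z|)^se^{-0.9|z|}dz\lesssim(L\rho^{-j})^s\Big(\int_{I_i}e^{-1.6|z|}dz\Big)^{1/2},$$
where the last step is Cauchy–Schwarz. Summing squares gives
$$\|H(\xi)-P_C(\xi)\|\lesssim R\rho^{-j\sigma}\qquad(\xi\in C).\tag{10}$$
Moreover, $\|H(\xi)\|\lesssim t^{1/2}L^\alpha\le R$ by (8).

Let $G_C=P_C-P_{C'}$, where $C'$ is the parent of $C$, and let $G_{\mathbb B}=P_{\mathbb B}$ at level $0$. Then $\|G_C(\xi)\|\lesssim R\rho^{-j\sigma}$ on $C$.

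*Step 3: chaining.* Each cell $C$ contains $O(1)$ *nodes* such that every polynomial of degree at most $s$ is bounded on $C$ by $O(1)$ times its largest absolute value at the nodes. Indeed, take a basis of the restrictions of these polynomials to $C$, and choose nodes that maximize the absolute determinant of its evaluations. By Cramer's rule, the Lagrange basis is then bounded by $1$ on $C$.

Put $y_j=\rho^jM^{-1/q}$ and $\lambda_j=\min\{y_j^{2\sigma},y_j^{\sigma/2}\}$. Consider the event that
$$|g\cdot G_C(\xi)|\le\lambda_j\|G_C(\xi)\|$$
for every $j\le J$, every $C\in\mathcal C_j$ and every node $\xi$ of $C$. Write $\phi(\lambda)=-\log\Pr(|g_1|\le\lambda)$. By Theorem 14(a), the negative logarithm of the probability of this event is at most
$$O(1)\sum_j\rho^{jq}\phi(\lambda_j)=O(M)\sum_jy_j^q\phi(\lambda_j)=O(M).$$
Here we used that $(y_j)$ is geometric, that $\phi(\lambda)\lesssim1+\log(1/\lambda)$ for $\lambda\le1$, and that $\phi(\lambda)\lesssim e^{-\lambda^2/2}$ for $\lambda\ge1$.

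On this event, telescoping along the cells that contain $\xi$ and using (10) gives
$$|g\cdot H(\xi)|\lesssim RM^{-\sigma/q}\sum_j\lambda_jy_j^{-\sigma}+\|g\|R\rho^{-J\sigma}\lesssim RM^{-\sigma/q}+\|g\|R\rho^{-J\sigma}$$
for all $\xi\in\mathbb B$. The constants do not depend on $J$. Letting $J\to\infty$ and rescaling $M$ by a constant proves (9).

*Step 4: the parameter $\kappa$.* Write $\kappa=(9+\cos\theta)/8$ and expand
$$f(\kappa z)=\sum_{l\ge0}h_l(z)\cos(l\theta).$$
Let $N=\lceil2\sigma/q\rceil+2$. For $j\in\{0,s+1\}$, the derivative $\partial_\theta^N\partial_z^jf(\kappa z)$ is a combination, with bounded coefficients, of the functions $z^if^{(i+j)}(\kappa z)$ with $0\le i\le N$. Since $\kappa\ge1$, Definition 2 and the bound $|f'(z)|\lesssim\min\{1,e^z\}$ show that these functions obey the respective bounds in (8), up to constants.

Integrating by parts $N$ times shows that $h_l$ is $O((1+l)^{-N})$ times a function satisfying (8). Apply (9) to $h_l$ with budget $M/(2(1+l)^2)$. By Lemma 4,
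$$\Delta_M(V)\lesssim RM^{-\sigma/q}\sum_l(1+l)^{2\sigma/q-N}\lesssim RM^{-\sigma/q}.$$

Finally, suppose $n\le t$. If $M\le t$, the additional factor $t/M$ only weakens the bound. If $M>t$, part (3) of Lemma 4 gives
$$\Delta_M(V)\lesssim e^{-M/t}Rt^{-\sigma/q}\lesssim(t/M)\,RM^{-\sigma/q}.\qquad∎$$

## C Main Proofs

### C.1 Technical Claims

**Proof of Lemma 7.** Fix $L$. Let $\Omega$ be the interior of $W+L\mathbb B$, and take $\Phi$, $\nu$ and $\|\cdot\|_z$ from Theorem 17. Write $E(z,a)=\{y:\|y-z\|_z\le a\}$, and put $c=1/(100\nu\sqrt D)$.

Choose centers $z_1,z_2,\ldots\in W$ greedily, each outside all earlier ellipsoids $E(z_i,c)$. The ellipsoids $E(z_i,c/4)$ are disjoint. Otherwise, for some $i<j$, Theorem 17(a) applied through a common point would give
$$\|z_j-z_i\|_{z_i}\le\tfrac c4\big(1+(1-c/4)^{-2}\big)<c.$$

Let $\operatorname{vol}_\Phi$ be the measure with density $\sqrt{\det\nabla^2\Phi}$. By Theorem 17(a), $\operatorname{vol}_\Phi E(z,a)\asymp1$ for $c/4\le a\le1/2$. Both $E(z_i,1)$ and $z_i+L\mathbb B$ lie in $\overline\Omega$. By convexity, every point of $E(z_i,c/4)$ is therefore at distance at least $L/2$ from $\partial\Omega$.

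Let $\Omega_\sigma$ consist of the points of $\Omega$ whose distance from $\partial\Omega$ lies in $[\sigma,2\sigma)$. Its volume is at most $2\sigma\operatorname{area}(\partial\Omega)\lesssim\sigma r^{D-1}$. On this set, $\|\nabla\Phi\|\le\nu/\sigma$ by Theorem 17(b). Since $\nabla\Phi$ is injective, a change of variables gives $\int_{\Omega_\sigma}\det\nabla^2\Phi\lesssim\sigma^{-D}$. By Cauchy–Schwarz,
$$\operatorname{vol}_\Phi\Omega_\sigma\lesssim(r/\sigma)^{(D-1)/2}.$$
Sum over $\sigma=L/2,L,2L,\dots$. Since $D\ge2$, the greedy process stops after $O((r/L)^{(D-1)/2})$ steps. The ellipsoids $E(z_i,c)$ then cover $W$. Let $E_L(\xi)$ be the first one that contains $\xi$. Property 1 follows from $11\sqrt D\,c<1$.

For property 2, use primes for the objects at scale $2L$. Since $\Omega\subseteq\Omega'$, parts (a) and (c) of Theorem 17 give $\|v\|'_z\le3\nu\|v\|_z$. Suppose $\xi\in E(z,c)\cap E'(z',c)$, where $z$ and $z'$ are centers. Then $\|\xi-z\|'_z\le0.03$ and $\|\xi-z'\|'_{z'}\le0.01$. Hence $E'(z',c/4)\subseteq E'(z,1/2)$ by Theorem 17(a). Comparing $\operatorname{vol}_{\Phi'}$ shows that there are $O(1)$ such $z'$ for each $z$. ∎

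**Proof of Lemma 8.** Write each query as $x=\kappa\xi$, where $\|\xi\|_\infty=r$ and $\kappa\in[1,5/4]$. We treat each of the $2d$ facets of $[-r,r]^d$ separately and take the union of the resulting sets $V_L$. By Lemma 4, this affects only the constants.

Identify the hyperplane of one facet isometrically with $\mathbb R^D$. There, $a_i(\xi)=p_i\cdot\xi$ is affine and $1$-Lipschitz. Let $Y$ be the compact set of points $\xi$ of the facet for which $\sum_if(\kappa a_i(\xi))\le T$ for some $\kappa\in[1,5/4]$. We may assume $Y\ne\emptyset$. Apply Lemma 7 to $W=\operatorname{conv}Y$, with $L_{\max}$ the least power of two that is at least $\sqrt d\,r$. For $\xi\in Y$, define
$$S_L(\xi)=\{i:\ a_i>2L\text{ somewhere on }11E_L(\xi)\}.$$
This set depends only on $L$ and $E_L(\xi)$. It is empty for $L=L_{\max}$, since $a_i\le\sqrt d\,r+L$ on $W+L\mathbb B$.

*The sets $S_L$ are small.* At a point of $Y$, at most $T/f(L)$ of the $a_i$ exceed $L$. By Carathéodory's theorem, at most $(D+1)T/f(L)$ of them exceed $L$ at a point of $W$. So at most this many exceed $2L$ at a point of $W+L\mathbb B$.

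The ellipsoid $11E_L(\xi)$ lies in a cross-polytope whose $2D$ vertices belong to $11\sqrt D\,E_L(\xi)\subseteq W+L\mathbb B$. For every $i\in S_L(\xi)$, we have $a_i>2L$ at one of these vertices. Thus
$$|S_L(\xi)|\lesssim T/L^\alpha.\tag{11}$$

*The decomposition.* For each $\xi\in Y$, the following identity holds in $\mathbb R^n$:
$$\mathbf 1=\mathbf 1_{[n]\setminus S_1}+\sum_{L<L_{\max}}\big(\mathbf 1_{S_L\setminus S_{2L}}-\mathbf 1_{S_{2L}\setminus S_L}\big).$$
Multiply it coordinatewise by $(f(\kappa a_i(\xi)))_i$. Let $V_L$ be the set of values of the $L$th summand, as $\xi\in Y$ and $\kappa\in[1,5/4]$ vary. We include the first term in the summand $L=1$. Then $\|\cdot\|_V\le\sum_L\|\cdot\|_{V_L}$.

Split $V_L$ according to the pair $(E_L(\xi),E_{2L}(\xi))$. Within one part, all the index sets are fixed. By Lemmas 4 and 7, it suffices to bound each of the at most three pieces of each part with a budget $M'\asymp\delta^{-D}$.

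*The pieces $S_L\setminus S_{2L}$ and $S_{2L}\setminus S_L$.* The functions indexed by the first set are at most $4L$ on $11E_{2L}$. Those indexed by the second are at most $2L$ on $11E_L$. By (11), each set has $O(\min\{n,t\})$ elements. Map the relevant ellipsoid affinely to $\mathbb B$ and apply Lemma 6 with $q=D$. Its two conclusions give (2) and (3).

*The piece $[n]\setminus S_1$.* These functions are at most $2$ on $11E_1$. Take $\xi\in Y\cap E_1$, and $\kappa$ as in the definition of $Y$. By (7), the maximum $b_i$ of $a_i$ on $E_1$ satisfies
$$b_i\le a_i(\xi)+(2-a_i(\xi))/5=0.8\,a_i(\xi)+0.4.$$
Since $\kappa\le1.25<1.6\cdot0.8$, Definition 2 gives $\min\{1,e^{1.6b_i}\}\lesssim f(\kappa a_i(\xi))$. The sum of the left sides is therefore $O(\min\{n,T\})$, and Lemma 6 gives (2). ∎

### C.2 Proofs of the Main Claims

**Proof of Lemma 9.**

*Short queries.* If $\|x\|_\infty\le1$, then $F_w(x)\ge f(-\sqrt d)\gtrsim1$. Apply Lemma 6 with $q=d$, $a_i(\xi)=\sqrt d\,p_i\cdot\xi$, $L=6\sqrt d$, $t=m$ and $s=3d$. Since $w_i\le2/m$ on $I$, these queries have small-ball radius $O(m^{-2})$ at budget $m$. By (4), this is $O(\eta(m))$.

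*Classes.* Split the other queries according to $r\in\{(5/4)^j:j\ge0\}$ and $G\in\{1,2,4,\dots\}$, where
$$r\le\|x\|_\infty<\tfrac54r,\qquad Gr^2/k\le F_w(x)<2Gr^2/k.$$
Split $I$ into the sets $I_\omega=\{i:\omega/m<w_i\le2\omega/m\}$, for $\omega\in\{1,\frac12,\frac14,\dots\}$. Put
$$\Gamma=G/\omega\ge1,\qquad T=2\Gamma mr^2/k.\tag{12}$$
For a query in class $(r,G)$, we have $\sum_{i\in I_\omega}f(p_i\cdot x)\le T$. For $i\in I_\omega$,
$$\frac{w_i}{F_w(x)}=\frac4T\cdot\frac{mw_i}{2\omega}\cdot\frac{Gr^2/k}{F_w(x)}.$$
The last two factors lie in $[0,1]$. One depends only on $i$, and the other only on $x$.

Let $V_L$ be the sets that Lemma 8 gives for $I_\omega$, $r$ and $T$. By Lemma 4, it suffices to assign a budget $M$ to each tuple $(r,G,\omega,L)$ so that
$$\sum M\lesssim m,\qquad\sum T^{-1}\Delta_M(V_L)\lesssim\eta(m).\tag{13}$$

For a tuple, put $\delta=((r/L)^{(D-1)/2}/m)^{1/D}$ and $A=L\delta$. In each of the two cases below we define a further parameter $B$. Write $\langle a\rangle=\max\{a,1/a\}$ and $\Pi=\Gamma\langle A\rangle\langle B\rangle$. We claim that there are constants $c,K>0$ with
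$$T^{-1}\Delta_{\tau m}(V_L)\lesssim\eta(m)\,\tau^{-K}\Pi^{-c}\qquad(0<\tau\le1).\tag{14}$$
We use (2) and (3) only with bounded $s$. Their right sides are powers of $M$, so it is enough to evaluate them at $M=m$.

*Case (i): $\eta(m)=\eta_1(m)$.* Put $B=r/L\gtrsim1$. Then
$$\delta=B^{\frac{D-1}{2D}}m^{-1/D},\qquad r=AB^{\frac{D+1}{2D}}m^{1/D}.$$
Since $|I_\omega|\le m$, the bound (2), divided by $T$, is at most a constant times
$$T^{-1}(m\delta)^{1/2}A^s\asymp\eta_1(m)\,\Gamma^{-1}A^{s-2}B^{-\frac{3D+5}{4D}}.$$
Take $s=1$ if $A\ge1$, and $s=3$ otherwise. This proves (14).

*Case (ii): $\eta(m)=\eta_2(m)$.* Put $t=T/L^\alpha$ and $B=t\delta^D$. Define
$$Z=D+\alpha+\frac{2(D+1)}{D-1},\qquad\zeta=\frac{(D+1)/2+\alpha}{Z},\qquad\Lambda^Z=\frac{m^{(D+3)/(D-1)}}k.$$
Since $Z>D+1+2\alpha$, we have $0<\zeta<1/2$. By (1), $\beta=\frac{D-1}{(D+3)\zeta}$. Hence $\eta_2(m)=\Lambda^{-(D+1)/2-\alpha}$, and the assumption $\eta(m)\le1$ gives $\Lambda\ge1$.

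The definitions of $\delta$, $A$ and $B$ give
$$T=BA^\alpha\delta^{-D-\alpha},\qquad r=A\,\delta^{\frac{D+1}{D-1}}m^{\frac2{D-1}}.$$
Substituting in (12), we obtain
$$(\Lambda\delta)^Z=\frac{A^{\alpha-2}B}{2\Gamma}.\tag{15}$$
The bound (2), divided by $T$, is therefore at most a constant times
$$T^{-1}(t\delta)^{1/2}A^s=\delta^{(D+1)/2+\alpha}A^{s-\alpha}B^{-1/2}\asymp\eta_2(m)\,\Gamma^{-\zeta}A^{s-\alpha-(2-\alpha)\zeta}B^{-(1/2-\zeta)}.$$
Take $s=\alpha$ if $A\ge1$, and $s=\alpha+1$ otherwise. Since $0<(2-\alpha)\zeta<1$, the power of $A$ is then at most $\langle A\rangle^{-c}$. There are three possibilities for $B$.

- If $B\ge1$, then (14) already follows.
- If $B<1$ and $L>1$, use (3) instead of (2). It supplies an extra factor $B$, which proves (14).
- If $B<1$ and $L=1$, then $\delta=A$. By (15), $B=2\Gamma\Lambda^ZA^{Z+2-\alpha}\ge A^{Z+2-\alpha}$, and so $A<1$. Increasing $s$ by $\lceil Z\rceil+2$ in (2) supplies an extra factor of at most $B$. This again proves (14).

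*Summation.* Take $M=\tau m$ with $\tau=\Pi^{-c/(2K)}$. By (14), both parts of (13) follow once we show that $\sum\Pi^{-a}=O(1)$ for every constant $a>0$.

Fix $G$ and $\omega$. The pair $(\log A,\log B)$ is an affine function of $(\log r,\log L)$. Its linear part is
$$\begin{pmatrix}\frac{D-1}{2D}&\frac{D+1}{2D}\\[2pt]1&-1\end{pmatrix}\ \text{in Case (i)},\qquad\begin{pmatrix}\frac{D-1}{2D}&\frac{D+1}{2D}\\[2pt]\frac{D+3}2&-\alpha-\frac{D-1}2\end{pmatrix}\ \text{in Case (ii)}.$$
Both determinants are negative. Thus the pairs $(\log A,\log B)$ are distinct points of a translate of a planar lattice that depends only on $d$ and $\alpha$. It follows that $\sum_{r,L}(\langle A\rangle\langle B\rangle)^{-a}=O(1)$, uniformly in the translate. Finally, $\sum_{G,\omega}(G/\omega)^{-a}=O(1)$. ∎

**Proof of Theorem 10.**

*Each round can be performed.* In a round, $m>C_2m^*\ge8$. Hence $\eta(m)\le1$ by (4), and $|I|\ge m/2\ge4$. By Lemma 9, the symmetric convex set
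$$\Big\{\chi\in\mathbb R^I:\ \Big|\sum_{i\in I}\chi_iw_if(p_i\cdot x)\Big|\le C\eta(m)F_w(x)\ \text{ for all }x\in X\Big\}$$
has Gaussian measure at least $e^{-2C|I|}$. Apply Theorem 15 with the subspace $\sum_i\chi_iw_i=0$. This fixes the constant $C_1$ and gives $\chi$ with at least $|I|/2$ coordinates in $\{-1,1\}$. After negating $\chi$ if necessary, at least $|I|/4$ of them equal $-1$.

The update keeps the weights nonnegative and their sum equal to $1$. It removes at least $m/8$ points. So the algorithm ends with at most $C_2m^*$ points.

*The error on $X$.* The values of $m$ decrease geometrically and all exceed $C_2m^*$. By (4), the relative errors $C_1\eta(m)$ of all rounds sum to $O(C_1\varepsilon/\sqrt{C_2})$. For large $C_2$, Step 3 therefore changes $F_w(x)$ by a factor in $1\pm\varepsilon/4$ at every $x\in X$.

Let $F(x)=\frac1n\sum_{p\in P}c_k(p,x)$. Considering $\|x\|\le1$ and $\|x\|>1$ separately gives
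$$F(x)\gtrsim(1+\|x\|^2)/k.\tag{16}$$
Since $f$ is Lipschitz, Step 1 changes $F(x)$ by $O(c\varepsilon\|x\|/k)=O(c\varepsilon)F(x)$. Let $w$ be the final weights and put $E=F_w-F$. For small $c$, we obtain $|E|\le\varepsilon F/2$ on $X$.

*The error elsewhere.* The regularizers cancel in $E$, so $E$ is $O(1)$-Lipschitz, and $E(0)=0$. If $\|x\|\ge k/(c\varepsilon)$, then
$$|E(x)|\lesssim\|x\|\le c\varepsilon\|x\|^2/k\le c\varepsilon F(x),$$
which suffices for small $c$. Otherwise, round the coordinates of $x$ toward zero to obtain $x'\in X$. Since $\|x'\|\le\|x\|$, we have $F(x')\le F(x)+O(c\varepsilon/k)$. By (16),
$$|E(x)|\le\tfrac\varepsilon2F(x)+O(c\varepsilon/k)\le\varepsilon F(x).$$

*Running time.* Steps 1 and 2 take $O(n)+(k/\varepsilon)^{O(d)}$ time. Afterwards, the numbers of points and of queries in $X$ are both $O((k/\varepsilon)^{2d})$. Each round calls Theorem 15 on an explicit polyhedron of this size. Its output can be checked, and the call repeated on failure. ∎

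## D Known Results

**Theorem 14.** Let $g$ be a centered Gaussian vector, and let $K,K'$ be closed convex sets that are symmetric about the origin.

- (a) (Royen [18]) $\Pr(g\in K\cap K')\ge\Pr(g\in K)\Pr(g\in K')$.
- (b) (Anderson [4]) $\Pr(g+y\in K)\le\Pr(g\in K)$ for every $y$.

**Theorem 15 (a special case of [17, Theorem 6]).** For every $a>0$ there is $C>0$ with the following property. Let $K\subseteq\mathbb R^N$ be symmetric and convex, of standard Gaussian measure at least $e^{-aN}$. Let $H$ be a subspace of dimension at least $3N/4$. Then a randomized polynomial-time algorithm finds $\chi\in CK\cap H\cap[-1,1]^N$ with at least $N/2$ coordinates in $\{-1,1\}$.

**Theorem 16 (hierarchical cuttings [7]).** For every $q$ there is $\rho>1$ with the following property. Given $N$ hyperplanes in $\mathbb R^q$ and $J$ with $\rho^J\le N$, there are subdivisions $\Xi_0=\{\mathbb R^q\},\Xi_1,\dots,\Xi_J$ into closed, possibly unbounded simplices, each refining the previous one. The subdivision $\Xi_j$ has $O_q(\rho^{jq})$ cells, and the interior of each cell meets at most $N\rho^{-j}$ of the hyperplanes.

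**Theorem 17 (self-concordant barriers [16, Chapter 2], [15, Chapter 4]).** There is $\nu=\nu(D)\ge1$ such that every bounded open convex set $\Omega\subset\mathbb R^D$ admits a $C^3$ function $\Phi:\Omega\to\mathbb R$ with positive definite Hessian and the following properties. Put $\|v\|_z=(v^\top\nabla^2\Phi(z)v)^{1/2}$. For every $z\in\Omega$:

- (a) if $a=\|y-z\|_z<1$, then $y\in\Omega$ and $(1-a)\|v\|_z\le\|v\|_y\le(1-a)^{-1}\|v\|_z$ for all $v$;
- (b) $\nabla\Phi(z)\cdot(y-z)\le\nu$ for every $y\in\Omega$;
- (c) if $z+v$ and $z-v$ lie in $\Omega$, then $\|v\|_z\le3\nu$.
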